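# Ensemble controllability and the limits of motion planning for a moving cantilever beam with an unknown tip-mass

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an undamped non-uniform Euler–Bernoulli beam which carries a tip-mass and is clamped to a cart whose position is the control input. We suppose that the mass is only known to lie in a compact set $K\subset(0,\infty)$, so that one open-loop input must serve every mass in $K$. We show that what can be achieved is governed by the Chebyshev numbers $t_N(K)$. The beam is approximately controllable uniformly over $K$, in some or equivalently in every time $T>0$, if and only if $\sum_N N^{-3}\log(1/t_N(K))=\infty$. This fails for every interval and even for some convergent sequences, although no finite modal truncation shows any obstruction. We also obtain two sharp asymptotic laws for fixed $T$. Moving $N$ distinct masses from a fixed compact range exactly from rest to rest, with one input, requires the peak speed $\exp((\kappa+o(1))\ell^2N^2/T)$. Here $\kappa=\Gamma(1/4)^4/(4\pi^3)$ and $\ell$ is an explicit integral of the beam coefficients. If the mass is known to relative accuracy $\delta$ and the input is unconstrained, the best accuracy that can be guaranteed for transfers between states of at most unit norm is $\exp(-(1+o(1))T\ell^{-2}\log^2(1/\delta))$.

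*Key words:* Approximate controllability, Chebyshev numbers, coupled PDE-ODE model, ensemble control, motion planning, non-uniform beam.

## 1 Introduction

Consider a beam which carries a rigid body at $x=0$ and is clamped to a moving cart at $x=L$:

$$\rho(x)w_{tt}(x,t)+(EIw_{xx})_{xx}(x,t)=0,\tag{1.1}$$
$$mw_{tt}(0,t)+(EIw_{xx})_x(0,t)=0,\tag{1.2}$$
$$Jw_{xtt}(0,t)-EI(0)w_{xx}(0,t)=0,\tag{1.3}$$
$$w(L,t)=f(t),\qquad w_x(L,t)=0.\tag{1.4}$$

The density $\rho$ and the rigidity $EI$ are strictly positive functions in $C^4[0,L]$. The body has mass $m>0$ and moment of inertia $J>0$, and the cart position $f$ is the input. Chatterjee, Batra and Natarajan [1] used flatness to move this beam from rest to rest in any time, and to prove that it is approximately controllable in any time.

Their input depends on $m$. A robot arm, however, has to carry payloads whose masses vary or are known only roughly. In this paper we ask what a single input can do for all masses in a compact set $K$. If it can steer any initial state arbitrarily close to any target, uniformly over $m\in K$, we call the beam *ensemble controllable* on $K$. Let

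$$t_N(K)=\min_{\substack{p\ \mathrm{monic}\\ \deg p=N}}\ \max_{m\in K}|p(m)|,\qquad \ell=\int_0^L\Big(\frac{\rho}{EI}\Big)^{1/4}dx,\qquad \kappa=\frac{\Gamma(1/4)^4}{4\pi^3}\approx1.393 .$$

We prove three results. In each of them the time $T>0$ is arbitrary but fixed.

1. The beam is ensemble controllable on $K$ in time $T$ if and only if
$$\sum_{N\ge1}\frac1{N^3}\log\frac1{t_N(K)}=\infty .\tag{1.5}$$
If (1.5) fails, even a rest-to-rest transfer has a positive error floor (Theorem 5.3).

2. Under the speed limit $|\dot f|\le e^B$, with $B$ large, the best rest-to-rest error lies between two numbers of the form $e^{O(B)}t_N(K)$ with $N\sim\ell^{-1}\sqrt{BT/\kappa}$. This holds uniformly over all $K$ in a fixed compact range of masses (Theorem 4.1).

3. If $m$ is known to relative accuracy $\delta\to0$, the error floor for unconstrained inputs is $\exp(-(1+o(1))T\ell^{-2}\log^2(1/\delta))$. This accuracy is attainable between any two states in the unit ball. For rest-to-rest transfers it is attainable even if $\rho$, $EI$ and $J$ are equally uncertain (Theorem 6.3).

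Ensemble control has been studied mostly for families of finite-dimensional systems, see [2], [5], [11], [14]. In engineering, inputs are made insensitive to finitely many uncertain frequencies by placing repeated zeros at them [15]. Simultaneous control of finitely many infinite-dimensional systems is treated in [17]. To our knowledge, neither a characterization of the admissible parameter sets nor a sharp error law has been published for open-loop control of a beam. Finite-dimensional theory gives no hint of (1.5), since every modal truncation is ensemble controllable on every $K$ (Remark 5.4).

We use the moment method with canonical products and multipliers, as in [16]. The number $\kappa/2$ is the Dardé–Ervedoza constant [3] for fast controls of the heat equation, recently proved optimal by Lissy (see the account in [7]). The density question behind (1.5) is an instance of the gap problem, for which Poltoratski [13] has given a general formula involving a supremum over sequences and partitions. We argue directly, because we also need quantitative bounds. Our sufficiency proof adapts the logarithmic integral argument behind Beurling's gap theorem [9], and our necessity proof uses interpolation series in the manner of de Branges [4]. The key point is that time $T$ allows about $\pi Tn/\ell^2$ zeros near the $n$-th frequency, and that $t_N(K)$ measures what $N$ such zeros achieve.

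Section 2 reduces the control problems to approximation problems, and Section 3 constructs the entire functions that we need. Sections 4, 5 and 6 treat motion planning, ensemble controllability and the error floor, respectively. Section 7 contains examples.

**Notations.** We fix a compact interval $\mathcal M\subset(0,\infty)$ and an interior point $m_0$. The set $K\subset\mathcal M$ is always compact and non-empty. We write $K_\delta=[(1-\delta)m_0,(1+\delta)m_0]$ and $\Lambda=\log(1/\delta)$. Positive constants $c,C$ may depend on $\rho,EI,J,\mathcal M,m_0,T$. "Type" means exponential type, and $\operatorname{sinc}\lambda=\sin\lambda/\lambda$. Rescaling time leaves $T/\ell^2$ unchanged and changes norms and speeds by bounded factors. *We therefore take $\ell=\pi$ in all propositions and proofs.*

We use the following classical facts on Chebyshev numbers.

- A minimizing polynomial can be chosen with all its zeros in $\mathcal M$.
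- If $D=\max\{1,\operatorname{diam}\mathcal M\}$, then $t_0=1$ and $t_{N+1}\le Dt_N$. So $\tau_N=\log(D^N/t_N)\in[0,\infty]$ is non-decreasing, and (1.5) means $\sum\tau_N/N^3=\infty$. Finite sets satisfy (1.5).
- Fekete points $m_1,\dots,m_{N+1}\in K$, that is, points maximizing $\prod_{i<j}|m_i-m_j|$, satisfy $\prod_{j\ne i}|m_i-m_j|\ge t_N(K)$ for each $i$.
- $t_N(K_\delta)=2(m_0\delta/2)^N$ for $N\geq 1$.

## 2 Modal description

The state $[w(\cdot,t)\ \ w_t(\cdot,t)\ \ w_t(0,t)\ \ w_{xt}(0,t)]$ belongs to the real space
$$Z=\{[u\ v\ \alpha\ \beta]\in H^2(0,L)\times L^2(0,L)\times\mathbb R^2\mid u_x(L)=0\}.$$
We write $z=[u\ h]$ with $h=(v,\alpha,\beta)$, and introduce the bilinear forms
$$(h,\tilde h)_m=\int_0^L\rho v\tilde v\,dx+m\alpha\tilde\alpha+J\beta\tilde\beta,\qquad \mathcal E(u,\varphi)=\int_0^LEIu_{xx}\varphi_{xx}\,dx .$$
In the first form, a function $u\in H^2(0,L)$ stands for $(u,u(0),u_x(0))$. The norms $\|z\|_m^2=u(L)^2+\mathcal E(u,u)+(h,h)_m$ are uniformly equivalent for $m\in\mathcal M$, and we put $\|\cdot\|=\|\cdot\|_{m_0}$.

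Let $V=\{\varphi\in H^2(0,L)\mid\varphi(L)=\varphi_x(L)=0\}$. An *input* for $z_0=[u_0\ h_0]$ is a real $f\in C^2[0,T]$ with $f(0)=u_0(L)$. By [1, Proposition 2.3], it generates a unique weak solution $z_m\in C([0,T];Z)$. This solution satisfies $w(L,t)=f(t)$ and
$$\frac{d^2}{dt^2}(w,\varphi)_m=-\mathcal E(w,\varphi)\qquad\forall\,\varphi\in V.\tag{2.1}$$

**Definition 2.1.** Given $z_0,z_T\in Z$, the *error* of an input is $\sup_{m\in K}\|z_m(T)-z_T\|$. Its infimum over all inputs is $e_T(K;z_0,z_T)$. The beam is *ensemble controllable on $K$ in time $T$* if this infimum is zero for all $z_0,z_T$. The *rest-to-rest problem* is the case $z_0=0$, $z_T=[1\ 0\ 0\ 0]$. We then denote the infimum by $r_T(K)$, and by $r_T(K,B)$ if only inputs with $\sup|\dot f|\le e^B$ are allowed.

Let $0<\omega_1(m)\le\omega_2(m)\le\cdots$ be the frequencies and $\phi_n\in V$ the modes, so that $\mathcal E(\phi_n,\varphi)=\omega_n^2(\phi_n,\varphi)_m$ for all $\varphi\in V$. The modes form an orthonormal basis for $(\cdot,\cdot)_m$. Put
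$$p_n=(1,\phi_n)_m,\qquad\Omega_n=\omega_n(\mathcal M),\qquad\Omega(K)=\{\pm\omega_n(m)\mid n\ge1,\ m\in K\}.$$
We call $\Omega_n$ the $n$-th *band*. The next proposition is proved in Appendix A.

**Proposition 2.2.** The frequencies are simple, and the frequencies and modes depend smoothly on $m$. For $\xi\in\Omega_n$, $\xi'\in\Omega_k$ and $m\in\mathcal M$,
$$|\sqrt\xi-n|\le C,\qquad \xi\ge cn^2,\qquad|\xi-\xi'|\ge c|n^2-k^2|,\tag{2.2}$$
$$c/n\le|p_n|\le C/n,\qquad|\phi_n(0)|\le C/n,\qquad|\omega_n'(m)|\le C.\tag{2.3}$$
For each $n$, one of the following holds:

- $|\phi_n(0)|\ge c/n$ and $\omega_n'\le-c$ on $\mathcal M$;
- the mode is *nodal*, meaning that $\phi_n(0)=0$ and that $\omega_n,\phi_n$ do not depend on $m$.

There is an $n_0$ such that no mode with $n\ge n_0$ is nodal.

The *transform* of an input $f$ is
$$F(\lambda)=\int_0^T\dot f(t)e^{i\lambda(t-T/2)}dt .$$
Let $\mathcal F_T$ be the space of entire functions of type at most $T/2$ which are $O(|\lambda|^{-3})$ on $\mathbb R$, and let $F^*(\lambda)=\overline{F(-\bar\lambda)}$. By the Paley–Wiener theorem, each $F=F^*\in\mathcal F_T$ is the transform of an input with $\sup|\dot f|\le\|F\|_{L^1(\mathbb R)}$.

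For $z=[u\ h]$ let $\zeta_n(z)=\omega_n^{-1}\mathcal E(u,\phi_n)+i(h,\phi_n)_m$. Given $z_0$ and $z_T=[u_T\ h_T]$, define
$$d_0=u_T(L)-u_0(L),\qquad d_n(m)=\frac{e^{-i\omega_nT/2}\zeta_n(z_0)-e^{i\omega_nT/2}\zeta_n(z_T)}{\omega_np_n}.\tag{2.4}$$
For a nodal mode, $d_n$ does not depend on $m$.

**Proposition 2.3.** Every input satisfies
$$\|z_m(T)-z_T\|_m^2=|F(0)-d_0|^2+\sum_{n\ge1}p_n^2\omega_n^2|F(\omega_n)-d_n|^2.\tag{2.5}$$
This has two consequences.

(a) If an input has error $\epsilon$ in the rest-to-rest problem, then $|F(0)-1|\le C\epsilon$, and $|F|\le C\epsilon$ on $\Omega(K)$.

(b) Suppose that $|F(0)-d_0|\le\epsilon$ and that $\omega_n|F(\omega_n)-d_n1_{n\le k}|\le\epsilon$ for all $n$ and all $m\in K$. Then the error is at most $C\epsilon+\epsilon_k$. Here $\epsilon_k\to0$ is independent of the input, and $\epsilon_k=0$ in the rest-to-rest problem.

**Proof.** Parseval's identity gives $\|z\|_m^2=u(L)^2+\sum|\zeta_n(z)|^2$. Along a solution $w-f\in V$, so $\mathcal E(w,\phi_n)=\omega_n^2((w,\phi_n)_m-p_nf)$. Together with (2.1) this gives $\dot\zeta_n=-i\omega_n\zeta_n-\omega_np_n\dot f$, and integration yields (2.5).

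In the rest-to-rest problem $d_0=1$ and $d_n=0$ for $n\ge1$. So (a) follows from $|\omega_np_n|\ge c$ and $F=F^*$. For (b), note that $\sum p_n^2=(1,1)_m$ is bounded. Moreover, $\sum_{n>k}|\zeta_n(z)|^2\to0$ uniformly on $\mathcal M$ by Dini's theorem. ∎

## 3 Canonical products and multipliers

Let $a\ge1$ and $b\ge0$, and let $\sigma$ be a finite positive measure on $(0,\infty)$. Put $b_1=b+\sigma((0,\infty))$ and
$$\mathcal N(s)=a+bs+\int\min\{s,v\}\,d\sigma(v),\qquad N_n=\lceil\mathcal N(n)\rceil.$$
Let $n_1\in\{1,n_0\}$. For each $n\ge n_1$ choose $N_n$ points $\xi_{n,j}\in\Omega_n$, not necessarily distinct, and define
$$P(\lambda)=\prod_{n\ge n_1}\prod_{j=1}^{N_n}\Big(1-\frac{\lambda^2}{\xi_{n,j}^2}\Big),\tag{3.1}$$
$$U_k=\int_0^\infty\mathcal N(s)\log\Big|1-\frac{k^4}{s^4}\Big|\,ds,\qquad\Delta_k=(a+b_1k)\log2k+k .$$
Let $4r_0>0$ be the least distance between two of the sets $\{0\},\Omega_1,\Omega_2,\dots$

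**Proposition 3.1.** The following hold, with constants independent of $a,b,\sigma$ and the points $\xi_{n,j}$.

(a) $P$ has type $\pi b/2$, and $r^{-1}\log|P(re^{i\theta})|\to\frac{\pi b}2|\sin\theta|$ as $r\to\infty$, for $\theta\notin\pi\mathbb Z$.

(b) $U_k\ge\pi ak+c_1k^2\sigma([k/2,k])$ for some $c_1>0$. If $\sigma=0$, then $U_k=\pi ak$.

(c) If $k\ge n_1$ and $\lambda\in\mathbb C$ is within distance $r_0$ of $\Omega_k$, then
$$\log|P(\lambda)|=\sum_j\log|\lambda-\xi_{k,j}|+U_k+O(\Delta_k).$$

(d) If $\lambda\in\mathbb R$ and $k=1+\lfloor\sqrt{|\lambda|}\rfloor$, then $\log|P(\lambda)|\le U_k+C\Delta_k$.

**Proof.** We have $\mathcal N(s)=bs+o(s)$, so $P$ has $br/2+o(r)$ zeros in $(0,r)$. Statement (a) is then the classical asymptotic formula for even canonical products with real zeros [10].

Let $q_k(s)=\log|1-k^4/s^4|$. Then $\int_0^\infty q_k\,ds=\pi k$ and $\int_0^\infty sq_k\,ds=0$. Hence
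$$U_k=\pi ak+k^2\int\Theta(v/k)\,d\sigma(v),\qquad \Theta(v)=\int_0^\infty\min\{s,v\}q_1(s)\,ds.$$
The function $\Theta$ vanishes at $0$ and at $\infty$, and $\Theta''=-q_1$. So it is strictly concave on $(0,2^{-1/4})$ and strictly convex afterwards. It is therefore positive on $(0,\infty)$, and (b) holds with $c_1=\min_{[1/2,1]}\Theta$.

For (c), fix a large $C_0\ge n_0$ and call $n$ *exceptional* if $n\le C_0$ or $|n-k|\le C_0$. We have $\sqrt\lambda=k+O(1)$ and $\sqrt{\xi_{n,j}}=n+O(1)$. For non-exceptional $n$, the mean value theorem in these two variables gives
$$\Big|\log\Big|1-\frac{\lambda^2}{\xi_{n,j}^2}\Big|-\int_{n-1}^nq_k\,ds\Big|\le\frac{Ck^3(1+k/n)}{|n^4-k^4|}.$$
The right side is $O(1/n)$ for $n\le k/2$, $O(1/|n-k|)$ for $k/2\le n\le2k$, and $O(k^3/n^4)$ for $n\ge2k$. Multiplying by $N_n\le2(a+b_1n)$ and summing gives $O(\Delta_k)$.

There are boundedly many exceptional $n$, and for each of them $\int_{n-1}^n|q_k|=O(\log2k)$. By (2.2), also $\log|1-\lambda^2/\xi_{n,j}^2|=O(\log2k)$ for these $n$, once $\log|\lambda-\xi_{k,j}|$ is subtracted in the case $n=k$. So they contribute $O(\Delta_k)$ as well.

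Finally, $|N_n-\mathcal N(s)|\le1+b_1$ on $[n-1,n]$, and $\int_0^\infty|q_k|=O(k)$. This proves (c). The same argument proves (d), since there the exceptional terms need only be bounded above. ∎

Next we construct multipliers. Part (b) superposes windows of the Dolph–Chebyshev kind [6]. With $\mathrm B$ denoting the Beta function, let
$$c_0=\frac{\mathrm B(\frac14,\frac12)}{\pi}=\frac4{\mathrm B(\frac34,\frac12)},\qquad\text{so that}\quad\kappa=\frac{c_0^2}2 .$$

**Proposition 3.2.** In each of the following cases there is an even entire function $G$, real on $\mathbb R$, with $G(0)=1$ and $|G|\le1$ on $\mathbb R$, which has the stated properties.

(a) Let $\gamma\in\{\frac12,\frac34\}$ and $A,R\ge1$. Then $G$ has type at most $CAR^{\gamma-1}$, and $|G(\lambda)|\le e^{-A|\lambda|^\gamma}$ for real $|\lambda|\ge R$. Moreover, $\log|G(\lambda)|\ge-CAR^{\gamma-2}|\lambda|^2$ for complex $|\lambda|\le R/e$.

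(b) Let $\epsilon>0$, and let $A$ be large enough in terms of $\epsilon$ and $T$. Then $G$ has type at most $T/2$, and
$$|G(\lambda)|\le\exp\big((1+\epsilon)\kappa A^2/T-A\sqrt{|\lambda|}\big)\qquad\forall\,\lambda\in\mathbb R .$$

**Proof.** For (a) take $G(\lambda)=\prod_{j\ge0}\operatorname{sinc}(e\lambda/(2^jR))^{\nu_j}$ with $\nu_j=\lceil A(2^{j+1}R)^\gamma\rceil$. Its type is at most $\sum e\nu_j/(2^jR)$. The $j$-th factor has modulus at most $e^{-\nu_j}$ for real $|\lambda|\ge2^jR$. The lower bound follows from $|\operatorname{sinc}y|\ge e^{-|y|^2}$ for $|y|\le1$.

For (b) write $\lambda=A^2y$ and $g_r(y)=r-\sqrt{(r^2-y^2)_+}$. For $\theta>0$, the window
$$\frac{\cosh\big(\theta\sqrt{A^4r^2-\lambda^2}\big)}{\cosh(\theta A^2r)}$$
has type $\theta$ and equals $1$ at $0$. On $\mathbb R$ its modulus is at most $\min\{1,2e^{-\theta A^2g_r(y)}\}$. Differentiation in $y$ shows that
$$\frac{c_0}4\int_0^\infty g_r(y)\,r^{-3/2}dr=\sqrt{|y|}.$$

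Let $\sqrt{r_*}=(1+\epsilon/2)c_0/T$. Since $g_r\le r$, the range $r<r_*$ contributes at most $c_0\sqrt{r_*}/2=(1+\epsilon/2)\kappa/T$ to the left side. The measure $\frac{c_0}4r^{-3/2}dr$ on $[r_*,\infty)$ has mass $\theta_*=c_0/(2\sqrt{r_*})<T/2$.

The function from (a) with $\gamma=\frac12$ and $R=A^2y_*$ has type at most $Cy_*^{-1/2}$. Fix $y_*$ so that this is less than $T/2-\theta_*$. This function already gives the required bound for $|y|\ge y_*$. Now choose a finite Riemann sum with $\sum\theta_j\le\theta_*$ and
$$\sum_j\theta_jg_{r_j}(y)\ge\sqrt{|y|}-(1+3\epsilon/4)\kappa/T\qquad\text{for }|y|\le y_* ,$$
and multiply by the corresponding windows. Their number does not depend on $A$, so the factors $2$ are absorbed when $A$ is large. ∎

## 4 Motion planning

The input in [1] is obtained by applying, to a Gevrey function, a differential operator of infinite order whose symbol vanishes at the frequencies of the beam. We compose $N$ operators of this kind, one for each zero of a Chebyshev polynomial of $K$. The next theorem shows that, under a large speed limit, no other design does essentially better.

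**Theorem 4.1.** Let $T>0$, $\epsilon\in(0,1)$ and $N_B=\ell^{-1}\sqrt{BT/\kappa}$. There exist $B_0$ and $C$, depending also on $\epsilon$, such that for all $B\ge B_0$ and all compact $K\subset\mathcal M$,
$$e^{-CB}\,t_{\lceil(1+\epsilon)N_B\rceil}(K)\ \le\ r_T(K,B)\ \le\ e^{CB}\,t_{\lfloor(1-\epsilon)N_B\rfloor}(K).$$
There is an input with $\sup|\dot f|\le e^B$ whose error satisfies the upper bound.

**Proof.** We first prove the upper bound. Let $N=\lfloor(1-\epsilon)N_B\rfloor$, and let $m_1,\dots,m_N\in\mathcal M$ be the zeros of a minimizing polynomial for $t_N(K)$. Form (3.1) with $a=N$, $b=0$, $\sigma=0$, $n_1=1$ and $\xi_{n,j}=\omega_n(m_j)$.

Choose $\eta>0$ and $\theta$ with $(1+\eta)(1+2\eta)^2(1-\epsilon)^2<\theta<1$. For large $N$, Proposition 3.1 gives
$$|P(\lambda)|\le\exp\big((1+\eta)\pi N\sqrt{|\lambda|}+CN\big)\qquad\forall\,\lambda\in\mathbb R .$$
On $\Omega(K)$ this bound holds with the additional factor $t_N(K)$, because $\prod_j|\omega_k(m)-\omega_k(m_j)|\le C^Nt_N(K)$ for $m\in K$.

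Take $G$ from Proposition 3.2(b), with $\eta$ in place of $\epsilon$ and $A=(1+2\eta)\pi N$, and put $F=PG$. Then $F=F^*\in\mathcal F_T$ and $F(0)=1$. Since $\kappa\pi^2N_B^2/T=B$, we have $|F(\lambda)|\le e^{\theta B-\sqrt{|\lambda|}}$ on $\mathbb R$ for large $B$, again with the additional factor $t_N(K)$ on $\Omega(K)$. So the corresponding input obeys the speed limit, and Proposition 2.3(b) gives the upper bound.

We now prove the lower bound. Let $N=\lceil(1+\epsilon)N_B\rceil$. We may assume that $t_N(K)>0$. Let $m_1,\dots,m_{N+1}$ be Fekete points of $K$, let $R=(\pi c_0N/T)^2$, and let $\vartheta\in(0,1)$. We use the nodes
$$\pm\omega_n(m_j),\qquad n_0\le n\le\vartheta\sqrt R,\quad1\le j\le N+1.$$
They are distinct, and they lie in $(-R,R)$ for large $B$.

The map $\lambda=2Ry/(1+y^2)$ sends the unit disc conformally onto the plane slit along the real half-lines $|\lambda|\ge R$. On this domain $\operatorname{Re}\sqrt{R^2-\lambda^2}\ge|\operatorname{Im}\lambda|$. So if $\sup|\dot f|\le e^B$, the function
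$$\Psi(y)=F(\lambda)e^{-\frac T2\sqrt{R^2-\lambda^2}}$$
satisfies $|\Psi|\le Te^B$ and $|\Psi(y)|\le|F(\lambda)|$. Let $\mathcal B$ be the Blaschke product whose zeros $y_i$ correspond to the nodes $\xi_i$. The residue theorem for $\Psi/(y\mathcal B)$ gives
$$\frac{|F(0)|e^{-TR/2}}{|\mathcal B(0)|}\le Te^B+\sum_i\frac{|F(\xi_i)|}{|y_i\mathcal B'(y_i)|}.\tag{4.1}$$

We have $\log(1/|y_i|)=\operatorname{arccosh}(R/|\xi_i|)$. By (2.2), uniformly in $K$,
$$\log\frac1{|\mathcal B(0)|}=(2+o(1))N\sqrt R\int_0^\vartheta\operatorname{arccosh}(v^{-2})\,dv .$$
For $\vartheta=1$ the integral equals $\pi c_0/2$. Also,
$$\pi c_0N\sqrt R-TR/2=\kappa\pi^2N^2/T\ge(1+\epsilon)^2B.$$
So we can fix $\vartheta$ such that the left side of (4.1) is at least $|F(0)|e^{(1+\epsilon)B}$ for large $B$.

Since $|d\lambda/dy|\le2R$ on $(-1,1)$, we have $|y_i|\ge c/R$ and
$$|\mathcal B'(y_i)|\ge\prod_{j\ne i}\frac{|\xi_i-\xi_j|}{4R}.$$
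By symmetry let $\xi_i\in\Omega_k$. The other nodes in $\Omega_k$ contribute at least $(c/R)^Nt_N(K)$ to this product. By (2.2), a node in $\Omega_n$ with $n\ne k$ contributes at least $cn|n-k|/R$, and a node in $-\Omega_n$ at least $cn^2/R$. Now $j!/R^{j/2}\ge e^{-\sqrt R}$ for every $j$, and $\sqrt R=O(N)$. It follows that $|\mathcal B'(y_i)|\ge e^{-CN^2}t_N(K)$. Since $N^2=O(B)$, inequality (4.1) becomes
$$|F(0)|e^{(1+\epsilon)B}\le Te^B+\frac{e^{CB}}{t_N(K)}\sup_{\Omega(K)}|F| .$$
If $|F(0)|\ge\frac12$, the lower bound follows from Proposition 2.3(a). Otherwise the error is at least $c$, which suffices because $t_N(K)\le D^N$. ∎

**Corollary 4.2.** Fix $T>0$.

(a) Let $K\subset\mathcal M$ consist of $N$ points. The infimum of $\sup|\dot f|$ over all inputs which solve the rest-to-rest problem exactly for every $m\in K$ is
$$\exp\big((\kappa+o(1))\,\ell^2N^2/T\big)$$
as $N\to\infty$, uniformly in the choice of the points.

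(b) If $\delta\to0$, $B\to\infty$ and $B=o(\Lambda^2)$, then
$$\log\frac1{r_T(K_\delta,B)}\sim\frac\Lambda\ell\sqrt{\frac{BT}\kappa}.$$

**Proof.** In (a), $t_j(K)=0$ if and only if $j\ge N$. In (b), use the formula for $t_N(K_\delta)$ and note that $B=o(N_B\Lambda)$. ∎

## 5 Ensemble controllability

We begin with a lower bound that holds for inputs of any size.

**Proposition 5.1.** Let $K$ be infinite, and let $a,b,\sigma$ be as in Section 3 with $b>T/\pi$. Then $r_T(K)\ge c/(1+S)$, where
$$S=\sum_{k\ge n_0}\frac{e^{-U_k+C\Delta_k}}{t_{N_k-1}(K)}.\tag{5.1}$$
The constants do not depend on $K,a,b,\sigma$.

**Proof.** Assume that $S<\infty$. Form (3.1) with $n_1=n_0$, taking for $\xi_{n,j}$ the images under $\omega_n$ of $N_n$ Fekete points of $K$. The zeros $\xi$ of $P$ are simple and lie in $\Omega(K)$. Proposition 3.1(c) and the bound $|\omega_k'|\ge c$ give $\sum_\xi|P'(\xi)|^{-1}\le S$, for a suitable $C$ in (5.1).

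For the transform $F$ of any input, consider the entire function
$$H(\lambda)=\frac{F(\lambda)}{P(\lambda)}-\sum_\xi\frac{F(\xi)}{P'(\xi)(\lambda-\xi)} .$$
The product $HP$ has finite type, because $|P(\lambda)/(\lambda-\xi)|\le\max_{|\mu-\lambda|\le2}|P(\mu)|$. An entire quotient of functions of finite type has finite type [10], so $H$ does too.

By Proposition 3.1(a) and $\pi b>T$, the function $H$ tends to zero along the four rays $\arg\lambda=\pm\pi/4,\pm3\pi/4$. The Phragmén–Lindelöf and Liouville theorems give $H=0$. Evaluating at $\lambda=0$ we obtain $|F(0)|\le CS\sup_{\Omega(K)}|F|$. Now apply Proposition 2.3(a). ∎

Let $\Omega^0=\Omega(K)\cup\{0\}$. Let $\mathcal C$ be the space of continuous functions $g:\Omega^0\to\mathbb C$ such that $(1+|\lambda|)g(\lambda)\to0$ at infinity, with the norm $\sup(1+|\lambda|)|g|$.

**Proposition 5.2.** If (1.5) holds, then $\mathcal F_T$ is dense in $\mathcal C$ for every $T>0$.

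**Proof.** We first construct functions which are much smaller on $\Omega^0$ than at the points $\lambda_0\pm i$. Fix a small $\eta\in(0,\frac12)$. The constants in this construction do not depend on $\eta$. For large $\lambda_0=s^2$ put
$$N=\lfloor\eta s\rfloor,\qquad W=W(\lambda_0)=\min\{\tau_N,\lambda_0/2\},$$
and suppose for the moment that $W\ge s^{3/2}$.

By (2.2), the bands meeting $[\lambda_0-W,\lambda_0+W]$ are at least $cs$ apart, so their number $M$ is at most $CW/s$. They have bounded length, so they lie within $2W$ of $\lambda_0$. Let $m_1,\dots,m_N\in\mathcal M$ be the zeros of a minimizing polynomial for $t_N(K)$, and put
$$\Pi(\lambda)=\prod_n\prod_{j=1}^N(\lambda-\omega_n(m_j)),$$
where $n$ runs over these $M$ bands. For $j\ge2$, the $j$-th nearest band is at distance at least $cjs$ from $\lambda_0$. Hence $|\Pi(\lambda_0\pm i)|\ge((cs)^MM!/s)^N$, and
$$\frac{(3W)^{MN}}{|\Pi(\lambda_0\pm i)|}\le\big(se^{3W/(cs)}\big)^N\le e^{C\eta W}.$$

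Let $\lambda\in\Omega^0$ and $y=|\lambda-\lambda_0|$. If $y\le W$, then $\lambda\in\omega_n(K)$ for one of the $M$ bands. The $N$ factors belonging to that band have a product of modulus at most $C^Ne^{-\tau_N}$. Therefore
$$\frac{|\Pi(\lambda)|}{|\Pi(\lambda_0\pm i)|}\le\begin{cases}e^{C\eta W-W},&y\le W,\\ e^{C\eta W}(y/W)^{MN},&y\ge W.\end{cases}$$
Take $q=\lceil C'\eta W\rceil$, with $C'$ so large that $q\ge MN$ and $q\ge(C+1)\eta W$. Define
$$\Phi(\lambda)=\Pi(\lambda)\operatorname{sinc}\big(e(\lambda-\lambda_0)/W\big)^q .$$
The second factor is at least $1$ at $\lambda_0\pm i$. On $\mathbb R$ its modulus is at most $\min\{1,(W/(ey))^q\}$. So, for $\eta$ small enough and $\lambda_0$ large, $\Phi$ is bounded on $\mathbb R$, has type at most $T/4$, and satisfies
$$\sup_{\Omega^0}|\Phi|\le e^{-\eta W}|\Phi(\lambda_0\pm i)|.\tag{5.2}$$

Now let $\nu$ be a finite complex measure on $\Omega^0$ with $\int(1+|\lambda|)F\,d\nu=0$ for all $F\in\mathcal F_T$. We must show that $\nu=0$. Fix $g\in\mathcal F_{T/2}$. The finite measure $d\mu=(1+|\lambda|)g\,d\nu$ annihilates every entire function of type at most $T/4$ that is bounded on $\mathbb R$.

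Let $\hat\mu(\zeta)=\int(\lambda-\zeta)^{-1}d\mu(\lambda)$. Testing $\mu$ against $(\Phi(\lambda)-\Phi(\zeta))/(\lambda-\zeta)$ with $\zeta=\lambda_0\pm i$, and using (5.2), we get
$$|\hat\mu(\lambda_0\pm i)|\le\|\mu\|\exp\big(-\eta W(\lambda_0)+\eta\lambda_0^{3/4}\big).$$
This holds for all large $\lambda_0$, since it is trivial when $W<\lambda_0^{3/4}$.

We claim that $\int^\infty W(\lambda)\lambda^{-2}d\lambda=\infty$. The function $W$ is non-decreasing. If $W(\lambda)=\lambda/2$ for arbitrarily large $\lambda$, then arbitrarily remote tails of the integral are at least $\frac12$. Otherwise $W(\lambda)=\tau_{\lfloor\eta\sqrt\lambda\rfloor}$ for all large $\lambda$, and the claim is (1.5).

Thus $\hat\mu$ is bounded and holomorphic in each half-plane $\pm\operatorname{Im}\zeta\ge1$, and its logarithmic integral along the boundary is $-\infty$. So $\hat\mu$ vanishes off the real axis [9], and $\mu=0$. Since $g$ can be chosen without zeros on any given compact set, $\nu=0$. ∎

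We can now prove the criterion.

**Theorem 5.3.** For a non-empty compact set $K\subset(0,\infty)$, the following are equivalent.

(i) The beam is ensemble controllable on $K$ in every time $T>0$.

(ii) $r_T(K)=0$ for some $T>0$.

(iii) $\sum_{N\ge1}N^{-3}\log(1/t_N(K))=\infty$.

**Proof.** Clearly (i) implies (ii).

Suppose that (iii) fails, so that $K$ is infinite. Let $T>0$ and write $\tau(v)=\tau_{\lceil v\rceil}$. In Proposition 5.1 take $a=1$, $b=T$ and
$$d\sigma(v)=c_1^{-1}\big(\tau(4bv)+v^{3/2}\big)v^{-3}dv\quad\text{on }[1,\infty).$$
This measure is finite because (iii) fails. Proposition 3.1(b) gives $U_k\ge\tau(2bk)+(k/2)^{3/2}$ for $k\ge2$. For large $k$ we have $N_k\le2bk$, and hence $1/t_{N_k-1}\le e^{\tau(2bk)}$. Since $\Delta_k=O(k\log2k)$, the series (5.1) converges. So $r_T(K)>0$ for every $T$, and (ii) fails.

Suppose that (iii) holds. Given $T,z_0,z_T$ and $k$, define $g$ on $\Omega^0$ by
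$$g(0)=d_0,\qquad g(\omega_n(m))=d_n(m)1_{n\le k},\qquad g(-\lambda)=\overline{g(\lambda)}.$$
The bands are disjoint, and for each $n$ either $\omega_n$ is strictly monotone or $d_n$ is constant. So $g$ is a well-defined element of $\mathcal C$. By Proposition 5.2, some $F\in\mathcal F_T$ is within $\epsilon$ of $g$, and then so is $(F+F^*)/2$. Proposition 2.3(b) gives $e_T(K;z_0,z_T)\le C\epsilon+\epsilon_k$. Letting $\epsilon\to0$ and $k\to\infty$ proves (i). ∎

**Remark 5.4.** If only finitely many modes are kept, then $\Omega^0$ is compact. A measure on it which annihilates $\mathcal F_T$ has an entire Fourier transform vanishing on an interval, so it is zero. Every modal truncation is therefore ensemble controllable on every $K$ in every time. The obstruction in Theorem 5.3 comes from the infinitely many modes taken together. □

## 6 The error floor for an interval of masses

By Theorem 5.3, $r_T(K_\delta)>0$. In this section we determine its size as $\delta\to0$. We write $\omega_k^0=\omega_k(m_0)$ and
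$$\varepsilon_\delta=\exp\big(-T\ell^{-2}\Lambda^2+C\Lambda\log\Lambda\big),$$
where $C$ may increase from line to line.

**Proposition 6.1.** For small $\delta$ there is an even $Q=Q^*\in\mathcal F_T$ with $Q(0)=1$ and $\lambda Q\in\mathcal F_T$, such that
$$\lambda^2|Q(\lambda)|\le\varepsilon_\delta\quad\text{whenever }\lambda\in\mathbb R\text{ and }\big||\lambda|-\omega_k^0\big|\le2\delta\omega_k^0\text{ for some }k.\tag{6.1}$$
For each fixed $r\in(0,r_0]$, moreover, $|Q|\ge e^{-C\Lambda\log\Lambda}$ on the circles $|\lambda-\omega_k^0|=r$ with $k\le\Lambda^5$.

**Proof.** Form (3.1) with $n_1=1$, $\xi_{n,j}=\omega_n^0$, $\sigma=0$ and
$$a=\frac{T\Lambda}{\pi^2}-C_1\log\Lambda,\qquad b=\frac T\pi-\frac1\Lambda ,$$
where $C_1$ is chosen below. Take $G$ from Proposition 3.2(a) with $\gamma=\frac34$, $A=1$ and $R=\Lambda^{20}$, and let $Q=PG$. Its type is at most $\pi b/2+C\Lambda^{-5}<T/2$.

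For real $|\lambda|\ge R$, Proposition 3.1(d) gives $|Q(\lambda)|\le e^{-|\lambda|^{3/4}/2}$. This proves the decay statements, and also (6.1) in this range.

If $\lambda$ is as in (6.1) and $|\lambda|\le R$, then $k\le C\Lambda^{10}$ and $||\lambda|-\omega_k^0|\le4\delta R\le r_0$. Proposition 3.1(c) gives
$$\log|Q(\lambda)|\le-(a+bk)\Lambda+\pi ak+C_2(a+k)\log\Lambda,$$
with $C_2$ independent of $C_1$. Since $\pi a-b\Lambda=1-\pi C_1\log\Lambda$, the choice $C_1=C_2+1$ makes the coefficient of $k$ negative. What remains is $-a\Lambda+C_2a\log\Lambda$, which proves (6.1).

On the circles, Proposition 3.1(c) gives
$$\log|P|\ge\pi ak-C(a+k)\log\Lambda\ge-C\Lambda\log\Lambda,$$
and Proposition 3.2(a) gives $\log|G|\ge-C\Lambda^{-5}$. ∎

To handle arbitrary states, we show that the data $d_k$ are holomorphic functions of the frequency, uniformly in $k$.

**Proposition 6.2.** There exist $r\in(0,r_0]$ and $C$ with the following property. If $\|z_0\|,\|z_T\|\le1$, then for each $k$ there is a function $D_k$, holomorphic near the disc $\mathbb D_k=\{|\lambda-\omega_k^0|\le r\}$, such that $|D_k|\le C$ on $\mathbb D_k$ and $D_k(\omega_k(m))=d_k(m)$ whenever $m\in\mathcal M$ and $\omega_k(m)\in\mathbb D_k$.

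**Proof.** For a nodal mode take $D_k$ constant. Otherwise, let $\phi_n$ denote the modes for the mass $m_0$. For $\lambda\in\mathbb D_k$ put
$$\mu(\lambda)=\frac{(\omega_k^0)^2-\lambda^2}{\phi_k(0)},\qquad\psi_\lambda=\phi_k+\mu(\lambda)\sum_{n\ne k}\frac{\phi_n(0)}{(\omega_n^0)^2-\lambda^2}\,\phi_n .$$
By Proposition 2.2, $|\mu|\le Crk^3$, and the denominators in the sum have modulus at least $c|n^4-k^4|$. We have
$$\sum_{n\ne k}\frac{n^{-2}}{(n^4-k^4)^2}\le Ck^{-8},\qquad\sum_{n\ne k}\frac{n^2}{(n^4-k^4)^2}\le Ck^{-4}.$$
So $\psi_\lambda$ is holomorphic with values in the complexification of $V$, and its $\mathcal E$-norm is at most $Ck^2$. The $(\cdot,\cdot)_{m_0}$-norm of $\psi_\lambda-\phi_k$ is at most $Cr/k$. Testing against each $\phi_n$ shows that
$$\mathcal E(\psi_\lambda,\varphi)-\lambda^2(\psi_\lambda,\varphi)_{m_0}=\mu(\lambda)\varphi(0)\qquad\forall\,\varphi\in V.$$

Let $\lambda=\omega_k(m)$ with $m\ne m_0$. The $k$-th mode $\phi$ for the mass $m$ solves the same equation with $\lambda^2(m-m_0)\phi(0)$ in place of $\mu(\lambda)$. Since $\lambda$ is not a frequency for $m_0$, the mode $\phi$ is a multiple of $\psi_\lambda$, and $(m-m_0)\psi_\lambda(0)=\mu(\lambda)/\lambda^2$. Both conclusions are trivial for $m=m_0$.

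For $h=(v,\alpha,\beta)$ it follows that $(h,\psi_\lambda)_m=\mathcal L_\lambda h$, where
$$\mathcal L_\lambda h=(h,\psi_\lambda)_{m_0}+\alpha\mu(\lambda)/\lambda^2 .$$
Therefore, for $z=[u\ h]$ and the mass $m$,
$$\frac{\zeta_k(z)}{\omega_kp_k}=\frac{\lambda^{-1}\mathcal E(u,\psi_\lambda)+i\mathcal L_\lambda h}{\lambda\,\mathcal L_\lambda1}.$$
On $\mathbb D_k$ we have $\mathcal L_\lambda1=p_k(m_0)+O(r/k)$. For small $r$, (2.3) then gives $|\mathcal L_\lambda1|\ge c/k$. So the right side is holomorphic near $\mathbb D_k$ and bounded there by $C\|z\|$. Substituting it in (2.4) defines $D_k$. ∎

**Theorem 6.3.** Fix $T>0$. There exist $\delta_0,C>0$ such that the following hold for $0<\delta\le\delta_0$ and $\Lambda=\log(1/\delta)$.

(a) $r_T(K_\delta)\ge\exp\big(-T\ell^{-2}\Lambda^2-C\Lambda\log\Lambda\big)$.

(b) For all $z_0,z_T\in Z$ with $\|z_0\|,\|z_T\|\le1$,
$$e_T(K_\delta;z_0,z_T)\le\exp\big(-T\ell^{-2}\Lambda^2+C\Lambda\log\Lambda\big).$$

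(c) A single input solves the rest-to-rest problem with the accuracy in (b) for every beam (1.1)–(1.4) whose data differ from $\rho,EI,m_0,J$ by pointwise relative errors of at most $\delta$.

**Proof.** (a) In Proposition 5.1 take
$$a=\frac{T\Lambda}{\pi^2}+C_1\log\Lambda,\qquad b=\frac T\pi+\frac1\Lambda,\qquad d\sigma=v^{-3/2}dv\ \text{ on }[\Lambda^2,\infty).$$
Then $b_1=T/\pi+3/\Lambda$ and $\log(1/t_{N_k-1}(K_\delta))\le(a+b_1k)(\Lambda+C)$. By Proposition 3.1(b), the logarithm of the $k$-th term of (5.1) is at most
$$a\Lambda-\pi C_1k\log\Lambda+C_2(a+k)\log2k-ck^{3/2}1_{k\ge2\Lambda^2},$$
with $C_2$ independent of $C_1$. Choose $C_1=C_2$.

For $k\le2\Lambda^2$ we have $\log2k\le3\log\Lambda$, so this expression is at most $a\Lambda+C\Lambda\log\Lambda$. For $k\ge2\Lambda^2$ and small $\delta$, it is at most $a\Lambda-k$. Hence $S\le\exp(T\Lambda^2/\pi^2+C\Lambda\log\Lambda)$, which proves (a).

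(c) By the min-max principle, the $k$-th frequency of any such beam is within $2\delta\omega_k^0$ of $\omega_k^0$. Use the input with transform $Q$. The claim follows from (2.5) and (6.1), since $\sum p_n^2$ is the total mass of that beam.

(b) Let $r$ and $D_k$ be as in Proposition 6.2, and let $\Omega^0=\Omega(K_\delta)\cup\{0\}$. Define $Q_k\in\mathcal F_T$ by
$$Q_k(\lambda)=\begin{cases}\lambda Q(\lambda),&k\le\Lambda^5,\\[2pt] (\lambda-\omega_k^0)^N\operatorname{sinc}\Big(\dfrac{T(\lambda-\omega_k^0)}{6N}\Big)^{3N},\quad N=\lceil\sqrt k\rceil,&k>\Lambda^5,\end{cases}$$
and put
$$\theta_k=\frac{\sup_{\Omega^0}(1+|\lambda|)|Q_k|}{\min_{\partial\mathbb D_k}|Q_k|}.$$
As in (c), the estimate (6.1) applies on $\Omega(K_\delta)$. So Proposition 6.1 gives $\theta_k\le\varepsilon_\delta$ for $k\le\Lambda^5$.

Let $k>\Lambda^5$. Then $|Q_k|\ge r^N/2$ on $\partial\mathbb D_k$, while $|Q_k|\le(C\delta)^N$ on $\omega_k(K_\delta)$ by (2.3). At the other points of $\Omega^0$, the distance $y=|\lambda-\omega_k^0|$ is at least $ck$. There $1+|\lambda|\le Cy^2$ and
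$$|Q_k|\le(CN^3/y^2)^N\le(Cy^{-1/2})^N.$$
So $\theta_k\le e^{-\sqrt k}$ for small $\delta$. Altogether, $\sum_k\theta_k\le\varepsilon_\delta$.

Following Hermite's interpolation formula, define the entire functions
$$F_k(\lambda)=\frac1{2\pi i}\oint_{\partial\mathbb D_k}\frac{D_k(\zeta)}{\zeta-\lambda}\Big(1-\frac{Q_k(\lambda)}{Q_k(\zeta)}\Big)d\zeta .$$
For $\lambda\notin\partial\mathbb D_k$, Cauchy's formula gives
$$F_k(\lambda)-D_k(\lambda)1_{\mathbb D_k}(\lambda)=-\frac{Q_k(\lambda)}{2\pi i}\oint_{\partial\mathbb D_k}\frac{D_k(\zeta)\,d\zeta}{Q_k(\zeta)(\zeta-\lambda)}.$$
In particular $F_k\in\mathcal F_T$. For small $\delta$ we have $\Omega^0\cap\mathbb D_k=\omega_k(K_\delta)$, and $\Omega^0$ is at distance at least $r/2$ from $\partial\mathbb D_k$. So on $\Omega^0$ the right side has modulus at most $C\theta_k/(1+|\lambda|)$.

Consequently, for every $k$, the function
$$F=d_0Q+\sum_{j\le k}(F_j+F_j^*)$$
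is the transform of an input and satisfies the hypothesis of Proposition 2.3(b) with $\epsilon=\varepsilon_\delta$. Letting $k\to\infty$ proves (b). ∎

**Remark 6.4.** The floor is smaller than every power of $\delta$, but it is expensive to reach. By Corollary 4.2(b), a rest-to-rest input cannot reach it with peak speed $e^{o(\Lambda^2)}$. Under a fixed speed limit, Theorem 4.1 bounds the error from below by a constant times a fixed power of $\delta$. □

## 7 Examples

**Example 1.** If $K$ has positive logarithmic capacity, then $t_N(K)\ge\operatorname{cap}(K)^N$ and (1.5) fails. This covers intervals and all sets of positive Hausdorff dimension.

**Example 2.** Let $K=\{1\}\cup\{1+e^{-j^\gamma}\mid j\ge1\}$ with $\gamma>0$. Placing simple zeros at the first $\lceil N/2\rceil$ points of the sequence, and the remaining zeros at $1$, gives $\log(1/t_N)\ge cN^{1+\gamma}$ for $N\ge2$.

The $N$-th divided difference of a monic polynomial of degree $N$ equals $1$. Hence $t_N\ge g^N/(N+1)$, where $g$ is the least gap among the first $N+1$ points. This gives $\log(1/t_N)\le CN^{1+\gamma}$.

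So the beam is ensemble controllable on $K$ if and only if $\gamma\ge1$. The same estimates show that one input can serve all the masses $1+2^{-j}$ with arbitrary accuracy in any time. For the masses $1+1/j$, every finite time leaves a positive error floor.

## Appendix A. Proof of Proposition 2.2

Write $M=EI\phi_{xx}$. A mode satisfies $M_{xx}=\omega^2\rho\phi$ and
$$M_x(0)=m\omega^2\phi(0),\qquad M(0)=-J\omega^2\phi_x(0),\qquad\phi(L)=\phi_x(L)=0.\tag{A.1}$$
Integration gives $(1,\phi)_m=M_x(L)/\omega^2$.

We show that $M_x(L)\ne0$ by a sign argument related to the one in [1, Proposition 5.2]. If $M_x(L)=0$, we may assume that $M(L)>0$. Integrating $\phi_{xx}=M/EI$ and $M_{xx}=\omega^2\rho\phi$ backwards from $L$ gives $\phi>0$ and $M_x<0$ on $[0,L)$. This contradicts (A.1). Hence $p_n\ne0$, and every frequency is simple.

By analytic perturbation theory, the frequencies and modes depend smoothly on $m$, and
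$$\omega_n'(m)=-\tfrac12\omega_n\phi_n(0)^2.\tag{A.2}$$
If $\phi_n(0)=0$ for one mass, then $\phi_n$ is a normalized mode with the same frequency for all masses. The frequencies are continuous and never meet, so it remains the $n$-th mode and is nodal.

Suppose that modes $\phi,\tilde\phi$ for masses $m\ne\tilde m$ share a frequency. Testing each equation against the other mode gives $(m-\tilde m)\phi(0)\tilde\phi(0)=0$. So one of the modes is nodal, and by simplicity both have the same index. The bands are therefore disjoint. By compactness, it remains only to prove the estimates for large $n$.

We use the standard asymptotic method, as in [8]. Put $k=\sqrt\omega$, $y=\int_0^x(\rho/EI)^{1/4}\in[0,\pi]$ and $\phi=\rho^{-3/8}EI^{-1/8}v(y)$. The equation becomes
$$v''''+a_2v''+a_1v'+a_0v=k^4v$$
with continuous coefficients. By Birkhoff's theorem [12, §4], for $|\operatorname{Im}k|\le1$ and large $\operatorname{Re}k$ it has a fundamental system $v_\theta$, $\theta\in\{i,-i,-1,1\}$, holomorphic in $k$, such that uniformly in $y$,
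$$v_\theta^{(j)}(y)=k^je^{k\theta y}\big(\theta^j+O(1/k)\big),\qquad0\le j\le3.$$

Write $v=A_1v_i+A_2v_{-i}+A_3v_{-1}+A_4e^{-k\pi}v_1$ and $A=\max|A_j|$. After normalization, and up to terms $O(A/k)$ which are uniform in $m\in\mathcal M$, conditions (A.1) read
$$A_1+A_2+A_3=0,\qquad iA_1-iA_2-A_3=0,$$
$$A_1e^{ik\pi}+A_2e^{-ik\pi}+A_4=0,\qquad iA_1e^{ik\pi}-iA_2e^{-ik\pi}+A_4=0.$$
The determinant of the exact system is $\pm4i\cos\pi k+O(1/k)$. By Rouché's theorem it has exactly one zero near each large half-integer, and no other large zeros in the strip. These zeros are real because the eigenvalues are positive. Hence
$$\sqrt{\omega_n(m)}=n+n_*+\tfrac12+O(1/n)$$
for an integer $n_*$, which by continuity does not depend on $m$. This proves (2.2).

For a mode, the four relations show that every $|A_j|$ is comparable to $A$. They also give
$$v'''(0)=k^3(-2A_3+O(A/k)),\qquad v'''(\pi)=k^3(2A_4+O(A/k)).$$
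Moreover, $1=(\phi,\phi)_m=\pi(|A_1|^2+|A_2|^2)+O(A^2/k)$, so $A$ is comparable to $1$. Thus $|M_x(0)|$ and $|M_x(L)|$ are comparable to $n^3$. It follows that $|\phi_n(0)|$ and $|p_n|$ are comparable to $1/n$. By (A.2), $-\omega_n'$ is comparable to $1$. ∎
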